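\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\Synth}{\mathrm{Synth}}
\newcommand{\ev}[1]{\mathsf{#1}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}

\begin{document}

\title{Decidability of Attack-Free Synthesis for Deterministic
Asynchronous One-Shot Protocols}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study when attack-free protocols can be synthesized if the messages,
too, are left to the synthesizer. The participants are deterministic, are
pairwise connected by resilient asynchronous channels, and have objectives
over finitely many monotonic predicates. Fix a family of possible sets of
honest participants that contains all singletons and the full set. We
prove that synthesis is decidable if and only if the family is a
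\emph{hypertree}, that is, its members are connected sets of one tree on
the participants. In this model it follows that:
(a)~assume-guarantee synthesis is decidable for any number of participants;
(b)~synthesis against all coalitions is decidable if some designated
participant never deviates;
(c)~it is undecidable for three participants who may all deviate, even if
the objectives depend only on the final values of the predicates; and
(d)~it is undecidable whether three agents need a trusted third party.
In the decidable cases a finite-state solution can be computed whenever any
solution exists. The proof for three participants shows that a protocol in
which everyone can give up at any time traces a path in a simplicial
complex, and that the homotopy class of this path behaves like a consensus
value.
\end{abstract}

\section{Introduction}

\noindent{\bf Synthesis of exchange protocols.}
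In an exchange protocol, parties who distrust each other trade signatures
or other items over a network that can delay messages arbitrarily. Such
protocols are hard to design, and fair contract signing requires a
\emph{trusted third party} (TTP)~\cite{EY80,PG99}. Chatterjee and
Raman~\cite{CR10} proposed to derive these protocols automatically. They
give two agents and the TTP temporal objectives over \emph{monotonic}
predicates, which stay true once they are set. An \emph{attack} is a run in
which a deviating coalition satisfies the objectives of all its members and
violates the objective of an honest participant.

\head{Two notions of correctness.}
The goal in~\cite{CR10} is a protocol that no coalition can attack. The
method is \emph{assume-guarantee synthesis} (AGS)~\cite{CH07}, which
considers only the cases where one participant is honest and where all are.
Chatterjee and Raman prove that, for their objectives, every AGS solution
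is attack-free. They also obtain the need for a TTP from a failure of
synthesis. Both results concern a list of messages that is fixed in advance
and taken from known protocols.

\head{Synthesizing the messages.}
For a new exchange problem there is no such list. A failure of synthesis
may then mean only that the list was too short. One would like an algorithm
that reads just the objectives, and either produces an attack-free protocol
or reports that none exists with any messages and any number of rounds. In
particular, it would tell us whether a TTP is needed. This may look within
reach, since an objective over finitely many monotonic predicates is a
finite table, and the participants may tell each other all they know.

\head{Our contributions.}
We determine for which coalitions such an algorithm exists. Throughout,
protocols are deterministic, any two participants share a resilient
channel, and objectives are \emph{one-shot}: they refer to finitely many
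events, each of which occurs at most once. Let $\HH$ be the family of
possible honest sets. It is a \emph{hypertree} if some tree on the
participants makes every member of $\HH$ connected.
\begin{enumerate}
\item If $\HH$ is a hypertree, synthesis is decidable and finite-state
protocols suffice (Theorem~\ref{thm:dec}). This covers AGS for any number
of participants. It also covers all coalitions of any number of agents,
given a TTP who never deviates and who may be contacted in every run.
\item If $\HH$ contains the honest sets of AGS and is not a hypertree,
synthesis is undecidable. Together with the first result this classifies
all notions of correctness between AGS and full attack-freeness
(Theorem~\ref{thm:main}).
\item In particular, attack-free synthesis is undecidable for three
participants. So no computable rewriting of the objectives reduces it to
AGS, and there is no computable bound on the size of the protocols that one
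has to try (Corollaries~\ref{cor:three} and~\ref{cor:bound}).
\item It is undecidable whether three agents need a TTP, even for
objectives that are known to be achievable with one
(Theorem~\ref{thm:ttp}).
\end{enumerate}
The objectives in the negative results are built for the reductions. These
results limit general-purpose synthesis and do not affect the particular
protocols of~\cite{CR10}.

\head{Related works.}
Brice et al.~\cite{BRSSB24} treat the same kind of attack through strong
secure equilibria, with decision procedures for perfect-information games
on a given finite graph. When the means of communication are fixed, partial
information makes reactive synthesis undecidable for most
architectures~\cite{PR90,FS05}, and AGS becomes undecidable
too~\cite{BCJK15}. Gastin and Sznajder~\cite{GS13} obtain decidability for
asynchronous processes that communicate freely and do not deviate. For
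processes that share their causal past at every rendezvous, control is
decidable on trees and tree-like architectures~\cite{GGMW13,MW14,LMP26}
and undecidable in general~\cite{Gim22}. Our network is complete, and the
tree comes from the honest sets. Our decision procedure adapts the leaf
elimination of~\cite{GGMW13,MW14}, and the two independent counters of
Section~\ref{sec:cycle} follow an idea of Gimbert~\cite{Gim22}. Bollig et
al.~\cite{BBFGNS26} tie decidability to repeated consensus, for two
synchronous processes with lossy links and infinite streams of inputs and
outputs.

For decision tasks, with one input and one output per process, solvability
is decidable under one crash~\cite{BMZ90}. Gafni and
Koutsoupias~\cite{GK99} and Herlihy and Rajsbaum~\cite{HR97} prove
undecidability under two crashes by encoding the contractibility of loops,
and we reduce from a form of the same problem. Their constructions use
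shared memory, which three message-passing processes cannot emulate if two
may fail~\cite{ABD95}. In our construction progress is required under only
one failure, and the second dimension of the homotopy comes from the time
at which the participants give up. For synchronous Byzantine tasks,
undecidability was recently shown with five processes~\cite{LCL26}.
Section~\ref{sec:helly} uses three known tools: the bivalence argument of
Fischer, Lynch and Paterson~\cite{FLP85}, agreement by
averaging~\cite{DLPSW86}, and bounded time-stamps~\cite{IL93,ABD95}, with
labels of the kind used by Alon et al.~\cite{AADDPT15}.

\section{Protocols, Objectives and Attacks}

In this section we define the model, state the main theorem, and put the
synthesis problem in a form that is convenient for the proofs.

\head{Events and objectives.}
Let $N$ be a finite set of participants. Each participant owns finitely
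many \emph{events}. They are divided into \emph{inputs}, which the
environment controls, and \emph{outputs}, which the participant controls.
An event occurs at most once, so it sets a monotonic predicate. A
\emph{trace} is a sequence of distinct events, and the \emph{objective}
$\varphi_p$ of $p\in N$ is a set of traces. Every LTL formula without the
next operator over the predicates effectively defines such a set. An
objective is \emph{unordered} if it depends only on the set of events that
occur.

In an exchange, releasing an item is an output, while obtaining an item and
timing out are inputs. One can take
$\varphi_p=(E\Rightarrow G_p\wedge\psi_p)$. Here $E$ says how receipts
follow releases, $G_p$ says that $p$ releases only what she can produce,
and $\psi_p$ is her goal.

\head{A protocol model.}
There is an authenticated, unbounded FIFO channel from each participant to
each other participant. A \emph{protocol} $\Pi$ assigns to each participant
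a deterministic machine, with no restriction on its states or messages. A
\emph{step} of $p$ is triggered by an input of $p$, by the delivery of the
oldest message in one of her incoming channels, or by nothing. In the last
case it is an \emph{idle} step. In a step, $p$ changes state and sends
finitely many messages. Unless the trigger is an input, she may also
perform one output. Her \emph{history} is the sequence of her triggers.
Messages are not events, so the objectives do not constrain them.

\head{Runs.}
Let $\emptyset\ne H\subseteq N$. An \emph{$H$-run} is an infinite sequence
of steps in which:
\begin{enumerate}
\item the members of $H$ follow $\Pi$ and take infinitely many idle steps,
and their inputs occur at arbitrary times or never;
\item every message between two members of $H$ is delivered; and
\item the other participants send arbitrary messages, and their events
occur arbitrarily.
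\end{enumerate}
Thus all channels between honest participants are resilient, whereas
in~\cite{CR10} the channel between the two agents may lose messages. An
$H$-run is \emph{passive} if the participants outside $H$ also follow $\Pi$
in whatever steps they take.

To \emph{run $H$} after a finite execution is to cycle, in a fixed order,
through the idle steps of the members of $H$ and the deliveries on the
nonempty channels inside $H$. If everybody has followed $\Pi$ so far, doing
this forever gives a passive $H$-run. What happens while we run $H$ depends
only on the histories of the members of $H$.

\head{An attack model.}
Following~\cite{CR10}, an \emph{attack on $H$} is an $H$-run whose trace
satisfies $\varphi_q$ for all $q\notin H$ and violates $\varphi_p$ for some
$p\in H$. Let $\HH$ be a family of nonempty subsets of $N$. The problem
$\Synth(\HH)$ asks, given the events and the objectives, whether some
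protocol admits no attack on any $H\in\HH$. \emph{Attack-free synthesis} is
the case where $\HH$ consists of all nonempty sets. AGS is the case where
$\HH$ consists of $N$ and the singletons. We call $\HH$ a \emph{hypertree}
if there is a tree with vertex set $N$ in which every $H\in\HH$ is
connected.

\begin{theorem}[Dichotomy]\label{thm:main}
Let $\HH$ contain $N$ and all singletons. If $\HH$ is a hypertree, then
$\Synth(\HH)$ is decidable. Otherwise it is undecidable, even for unordered
objectives.
\end{theorem}

\head{Requirements.}
A \emph{requirement} $\Phi$ gives, for each $H\in\HH$, a set $\Phi_H$ of
traces over the events of $H$. A protocol \emph{realizes} $\Phi$ if, for
all $H\in\HH$, the trace of every $H$-run restricted to the events of $H$
lies in $\Phi_H$. It \emph{passively realizes} $\Phi$ if this holds for the
passive runs.

\begin{lemma}[Objectives and requirements]\label{lem:req}
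\begin{enumerate}
\item From objectives one can compute a requirement that is realized by
exactly the solutions of $\Synth(\HH)$.
\item Let $\HH$ contain all singletons. From a requirement $\Phi$ one can
compute an instance of $\Synth(\HH)$ that is solvable if and only if $\Phi$
is realizable. If $\Phi$ is unordered, so are the objectives.
\end{enumerate}
\end{lemma}

\begin{proof}
For assertion 1, exclude from $\Phi_H$ the restrictions of those traces
that satisfy all objectives outside $H$ and violate one inside $H$. This is
correct because events outside $H$ can be freely added to or removed from
an $H$-run.

For assertion 2, give each $p$ a new output $\ev{quit}_p$ and a new input
$\ev{fine}_p$. For a trace, let $J$ be the set of participants who do not
quit. If $p\notin J$, then $\varphi_p$ holds when $\ev{fine}_p$ does not
occur. If $p\in J$, then $\varphi_p$ holds when $J\notin\HH$ or the
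restriction of the trace to the old events of $J$ is in $\Phi_J$.

Let $\Pi$ realize $\Phi$, never quit, and ignore the new inputs. In an
$H$-run we have $H\subseteq J$, and the objectives of all members of $J$
have the same truth value. If $J=H$, this value is true. If $J\ne H$, it is
the value of the objective of a deviator. In both cases the run is not an
attack.

Conversely, let $\Pi$ be a solution. An honest $p$ never quits: otherwise
there is a $\{p\}$-run in which everybody quits and only $p$ is fined, and
this is an attack. Now take any $H$-run without fines and let everybody
outside $H$ quit. The run is not an attack, so it satisfies $\Phi_H$. \qed
\end{proof}

\section{Synthesis for Hypertrees}

In this section we prove the positive half of Theorem~\ref{thm:main}. We
route all messages along the tree and obtain a game in which nobody lies.
We then show that lying gives a coalition no extra power on a tree.

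\head{Tree games.}
A \emph{tree game} has a finite tree of processes with disjoint finite
state sets, and finitely many \emph{actions}. An action involves one
process or two neighbors. For each of them it specifies a source state and
a \emph{menu}, which is a nonempty set of possible next states. The action
is enabled when the involved processes are in their source states. Each
process also has an initial menu and an initially empty \emph{view}. After
an action, the involved processes have the same view, which consists of the
action and their previous views.

A \emph{strategy} chooses, for each process and view, a state from the
current menu. A \emph{play} is an infinite sequence of enabled actions and
of \emph{skips}, which change nothing. Its \emph{outcome} is the set of
states and actions that occur infinitely often. The game specifies a family
$\WW$ of winning outcomes, and a strategy \emph{wins} if all its plays have
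outcomes in $\WW$. A strategy has \emph{finite memory} if views can be
replaced by values from finite sets, which are updated from the action and
the values of the involved processes. The following lemma is proved in the
Appendix.

\begin{lemma}[Tree games]\label{lem:game}
It is decidable whether a tree game has a winning strategy. If it has one,
then one with finite memory can be computed.
\end{lemma}

\head{The game of a requirement.}
Fix $\Phi$ and a tree in which every $H\in\HH$ is connected. Subdivide each
edge by a new process, its \emph{courier}. The state of every process
contains a \emph{record}, which is an initially empty set of pairs $(e,B)$
with $e$ an event and $B$ a set of events. The state of a courier also
names the endpoint that it meets next; the first one is fixed arbitrarily.
The state of a participant also contains her \emph{intention}, which is
either empty or an output that she has not yet performed. Intentions are
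the only choices left to the strategy. There are three kinds of actions.
\begin{itemize}
\item In a \emph{tick}, a participant performs her intention, if she has
one.
\item In an \emph{input action}, a new input of a participant occurs.
\item In a \emph{meeting}, a courier and the endpoint that it names both
take the union of their records, and the courier turns to its other
endpoint.
\end{itemize}
When an event $e$ occurs, its owner adds $(e,B)$ to her record, where $B$
is the set of events already recorded there.

The \emph{causal order} of a play is the transitive closure of the order
between actions that share a process. In a pair $(e,B)$, the set $B$
consists of the events that causally precede $e$. Records only grow, so the
outcome determines which events occur and how they are causally ordered.
Call $H$ \emph{active} if the outcome contains a tick of each member of $H$
and a meeting of each courier between two members of $H$. An outcome wins
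if, for each active $H\in\HH$, every linear extension of the causal order
on the events of $H$ that occur is in $\Phi_H$.

\begin{theorem}[Decidability]\label{thm:dec}
For a hypertree $\HH$ the following are equivalent:
(1)~some protocol passively realizes $\Phi$;
(2)~the game of $\Phi$ has a winning strategy;
(3)~some protocol with finitely many states and finitely many distinct
messages realizes $\Phi$.
Hence $\Synth(\HH)$ is decidable, and such a finite solution can be
computed whenever a solution exists.
\end{theorem}

\begin{proof}
Clearly (3) implies (1). The last claim follows from the constructions
below and Lemmas~\ref{lem:req} and~\ref{lem:game}.

\smallskip\noindent\emph{(1) implies (2).}
The strategy simulates the given protocol $\Pi$. Messages of $\Pi$ travel
along tree paths. At a meeting the courier hands over everything it carries
and takes everything that waits to cross its edge, keeping the order. A
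message that reaches its addressee joins her queue. An input action
simulates the input step. Every second tick of $p$ simulates the delivery
of the oldest message in her queue, if there is one, and her other ticks
simulate idle steps. Her intention is the output that her next tick would
produce. All of this is determined by the views.

Take a play in which $H$ is active, and a linear extension $\tau$ of the
causal order on the events of $H$. The union of $\tau$ and the causal order
is acyclic. So we can rearrange a finite prefix of the play, respecting the
causal order, so that these events occur in the order $\tau$. This changes
no view. The tree path between two members of $H$ stays in $H$, so all
messages between them are delivered. The simulated execution is thus a
passive $H$-run, and $\tau\in\Phi_H$.

\smallskip\noindent\emph{(2) implies (3).}
Take a winning strategy with finite memory. Each participant stores her own
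state and memory. The \emph{content} of a courier, meaning its state and
memory, is sent back and forth as a message. An idle step performs a tick,
and an input step performs the input action. When a courier arrives, the
participant performs the meeting and sends it back. The first endpoint of a
courier performs the first meeting at her first idle step, and discards
earlier messages on that edge.

Before a meeting, $p$ tests the content $c$ that she got from her neighbor
$q$. The \emph{far side} consists of the courier and all processes on the
side of $q$. Under the strategy it has finitely many joint values of states
and memories. Participant $p$ stores a set of such values, at first only
the initial one. She computes the values that are reachable from this set
by actions within the far side, and keeps those in which the courier has
content $c$ and names $p$. If none is left, she ignores $q$ forever.
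Otherwise she performs the meeting and updates the content of the courier
in the values she kept. The protocol is finite.

Consider an $H$-run. Since $H$ is connected, the far sides of the edges
that leave $H$ are disjoint from $H$ and from each other. For each such
edge, the test guarantees that some sequence of actions of the far side
produces the accepted contents. If infinitely many are accepted, this
follows from K\"onig's lemma. Insert these actions just before the
corresponding meetings. Together with the actions performed by $H$, they
form a play of the strategy.

This play also shows that no test fails on an edge inside $H$, because the
actual value of the far side is always among those kept. Hence $H$ is
active. The events of $H$ occur in a linear extension of the causal order,
so they form a trace in $\Phi_H$. \qed
\end{proof}

\begin{corollary}\label{cor:dec}
For any number of participants, AGS is decidable, and so is synthesis
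against all coalitions that exclude one designated participant. Attack-free
synthesis is decidable for two participants.
\end{corollary}

\begin{proof}
Use any tree, a star, and a single edge, respectively. \qed
\end{proof}

\section{Undecidability}

In this section we prove the negative half of Theorem~\ref{thm:main}. A
family has the \emph{Helly property} if every nonempty subfamily of
pairwise intersecting sets has a common element. By a theorem of Duchet,
Flament and Slater (see~\cite[Chapter~1]{BLS99}), a family is a hypertree
if and only if it has the Helly property and its intersection graph has no
chordless cycle of length at least four. We reduce one topological problem
to each of the two obstructions.

\subsection{The Path Problem}

An instance of the \emph{path problem} consists of a finite connected
simplicial complex $K$ of dimension at most two, distinct vertices $u,w$,
and two simple edge paths $L_0,L_1$ from $u$ to $w$. It is promised that
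all closed edge walks of length at most four are contractible. The question
is whether $L_0\simeq L_1$, that is, whether the paths are homotopic with
fixed endpoints. We regard simplices as nonempty sets of vertices.

\begin{lemma}\label{lem:path}
The path problem is undecidable.
\end{lemma}

\begin{proof}
By the Novikov--Boone theorem, it is undecidable whether a closed edge walk
in a finite connected two-dimensional complex is contractible
(see~\cite{Sti93}). Glue a triangulated annulus to the complex along the
walk. Its free boundary is a simple cycle, which we cut into arcs $L_0$ and
$L_1$. They are homotopic exactly when the walk is contractible.

Now take the barycentric subdivision. Its vertices are the old simplices,
and its simplices are the sets of pairwise comparable ones. Consider a
closed walk of length at most four. Either one of its vertices is
comparable with all the others, or two opposite vertices $a,c$ are both
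faces of the other two. In the second case $a\cup c$ is comparable with all
four. So the walk lies in a cone, and the promise holds. \qed
\end{proof}

We use the next lemma to construct protocols from homotopies.

\begin{lemma}[Discrete homotopy]\label{lem:nu}
If $L_0\simeq L_1$, there are $\delta>0$ and a map $\nu$ from $[0,1]^2$ to
the vertices of $K$ such that:
\begin{enumerate}
\item $\nu(x,y)=u$ for $y\le 1/3$, and $\nu(x,y)=w$ for $y\ge 2/3$;
\item if $Z\ne\emptyset$ has diameter at most $\delta$ in the maximum norm,
then $\nu(Z)$ is a simplex. It is a simplex of $L_b$ if $Z$ contains a
point with $x=b\in\{0,1\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a homotopy $F$ that maps the side $x=b$ into $L_b$, equals $u$ for
$y\le1/3$, and equals $w$ for $y\ge2/3$. Let $\nu(z)$ be a vertex whose
barycentric coordinate in $F(z)$ is at least $1/3$. Choose $\delta$ so that
all coordinates vary by less than $1/3$ over distance $\delta$. For any
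$z\in Z$, all vertices of $\nu(Z)$ have positive coordinates in $F(z)$, so
they belong to the smallest simplex that contains $F(z)$. \qed
\end{proof}

For the converse we use the universal cover $\tilde K$. Fix a vertex
$\tilde u$ above $u$, and let $\tilde w_b$ be the end of the lift of $L_b$
from $\tilde u$. Then $L_0\simeq L_1$ if and only if
$\tilde w_0=\tilde w_1$. Two simplices are \emph{linked} if they intersect.
A \emph{chain} is a sequence of simplices in which consecutive ones are
linked.

\begin{lemma}[Lifting]\label{lem:lift}
\begin{enumerate}
\item A chain of $K$ lifts to a unique chain of $\tilde K$ once the lift of
its first simplex is chosen.
\item Chains $\sigma,\alpha,\sigma'$ and $\sigma,\beta,\sigma'$ that are
lifted from the same simplex have the same end.
\item If two equally long chains from $\{u\}$ to $\{w\}$ are linked term by
term, their lifts from $\{\tilde u\}$ have the same end.
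\item If a chain from $\{u\}$ to $\{w\}$ stays in $L_b$, its lift from
$\{\tilde u\}$ ends in $\{\tilde w_b\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\tilde\sigma_0,\dots,\tilde\sigma_4$ be a chain whose ends lie above
the same simplex. Pick $v_i\in\tilde\sigma_{i-1}\cap\tilde\sigma_i$, and
let $v_5\in\tilde\sigma_4$ have the same projection as $v_1$. The walk
$v_1,\dots,v_5$ projects to a closed walk of length at most four. By the
promise $v_5=v_1$, and so $\tilde\sigma_4=\tilde\sigma_0$.

This gives assertion 2 and the uniqueness in assertion 1. For existence,
lift each simplex through a vertex that it shares with its predecessor. In
assertion 3, induction with assertion 2 shows that the lifts are linked
term by term, and linked singletons are equal. In assertion 4, the copy of
the chain in the lifted arc is its lift. \qed
\end{proof}

\subsection{Chordless Cycles}\label{sec:cycle}

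Let $N\in\HH$, and let $H_1,\dots,H_k\in\HH$ with $k\ge4$ be such that two
of them intersect exactly when they are consecutive modulo $k$. Choose a
participant in $H_{i-1}\cap H_i$ and call her $i$. These participants are
distinct, and $H_i$ contains $i$ and $i+1$.

\head{The requirement.}
The inputs are $\ev{start}_1,\ev{start}_3$ and
$\ev{stop}_1,\dots,\ev{stop}_4$. The outputs are $\ev{done}_1,\ev{done}_3$,
the events $\ev{got}_i$ for $5\le i\le k$, and the \emph{reports}
$\ev{rep}_1(v),\ev{rep}_2(v)$ for the vertices $v$ of $K$. Subscripts name
the owners, and $\ev{got}_4$ stands for $\ev{stop}_4$. The following
conditions define $\Phi$; the remaining sets are unconstrained.
\begin{itemize}
\item For $H_i$ with $i\in\{1,3\}$: if $\ev{start}_i$ occurs and neither
$i$ nor $i+1$ stops, then $\ev{done}_i$ occurs.
\item For $H_2$: if $2$ and $3$ stop, then $2$ reports.
\item For $H_i$ with $4\le i<k$: if $\ev{got}_i$ occurs, then so does
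$\ev{got}_{i+1}$.
\item For $H_k$: if $\ev{got}_k$ occurs and $1$ stops, then $1$ reports.
\item For $N$: if $\ev{rep}_1(v)$ and $\ev{rep}_2(v')$ occur, then
$\{v,v'\}$ is a simplex. It lies in $L_0$ if $\ev{start}_1$ does not occur,
and in $L_1$ if $\ev{done}_1$ occurs. It is $\{u\}$ if $\ev{start}_3$ does
not occur, and $\{w\}$ if $\ev{done}_3$ occurs.
\end{itemize}

\begin{lemma}\label{lem:cycle}
If $L_0\simeq L_1$, then $\Phi$ is realizable. If $\Phi$ is passively
realizable, then $L_0\simeq L_1$.
\end{lemma}

\begin{proof}
For the first claim, take $\nu,\delta$ from Lemma~\ref{lem:nu} and an
integer $R\ge\max(3,1/\delta)$. Participants $1,\dots,4$ have counters
$c_i\in\{0,\dots,R\}$, initially $0$. After $\ev{start}_1$, participants
$1$ and $2$ pass a message back and forth and increment their counters in
turn. When $c_1=R$, participant $1$ outputs $\ev{done}_1$. Participants $3$
and $4$ do the same. Whoever is stopped takes no further part in this.

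When stopped, $3$ sends $c_3$ to $2$, and $4$ sends $c_4$ to her successor
on the cycle. Each $i\ge5$ forwards the first number in $\{0,\dots,R\}$
from her predecessor and outputs $\ev{got}_i$. When $i\in\{1,2\}$ is
stopped and has received such a number $y$, from $k$ or from $3$
respectively, she reports $\nu(c_i/R,y/R)$. The condition for each $H_i$
holds whatever the others do. In an $N$-run, $|c_1-c_2|\le1$ and
$|c_3-c_4|\le1$, so Lemma~\ref{lem:nu} gives the condition for $N$.

For the second claim, let $\alpha$ be the execution that gives
$\ev{start}_1$ and runs $H_1$ until $\ev{done}_1$ occurs. Define $\beta$ in
the same way for $H_3$. The two are independent, as
$H_1\cap H_3=\emptyset$. For $0\le i\le|\alpha|$ and $0\le j\le|\beta|$,
perform the first $i$ steps of $\alpha$, the first $j$ steps of $\beta$,
and the four stops. Run $H_2$ until $2$ has reported. Run $H_4,\dots,H_k$
in turn, each until the output that it owes has occurred. Finally run $N$.
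The first reports of $1$ and $2$ form a simplex $\sigma(i,j)$.

The report of $2$ is determined by the histories of $H_2$ after the two
prefixes. The report of $1$ is determined by the histories of
$H_4\cup\dots\cup H_k$, a set that is disjoint from $H_2$. Increasing $i$
or $j$ by one changes only one history, so it preserves one of the reports.
Thus, for each $i$, the sequence $\sigma(i,\cdot)$ is a chain from $\{u\}$
to $\{w\}$, and consecutive chains are linked term by term. The first chain
lies in $L_0$ and the last in $L_1$. By Lemma~\ref{lem:lift},
$\tilde w_0=\tilde w_1$. \qed
\end{proof}

\subsection{Failure of the Helly Property}\label{sec:helly}

With three participants there are no two disjoint pairs that could count
independently, and we need a different argument. Let $\HH$ contain $N$ and
the singletons, and suppose that the Helly property fails. Take a minimal
pairwise intersecting subfamily $H_1,\dots,H_k$ without a common element,
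so that $k\ge3$. For $i=1,2,3$ choose a participant in
$\bigcap_{j\ne i}H_j$ and call her $i$. These three are distinct, and every
$H_j$ contains at least two of them. Hence the family
\[
\FF=\{H\in\HH : |H\cap\{1,2,3\}|\ge2\}
\]
has no common element.

We require that any two of the three can walk from $u$ to $w$, and that
each can report a position when she is stopped. The third may be
arbitrarily far behind. Reports therefore carry labels that tell which of
two reports is the more recent. The set of labels must not depend on the
length of the protocol.

\head{Labels.}
A \emph{label} is a pair $(a,S)$ with $a\in\{1,\dots,17\}$,
$S\subseteq\{1,\dots,17\}$ and $|S|\le4$. It \emph{beats} $(a',S')$ if
$a'\in S$ and $a\notin S'$. Two labels never beat each other. Any four
labels $(a_i,S_i)$ are beaten by a single one: take $S=\{a_1,\dots,a_4\}$
and $a\notin\bigcup_i S_i$. Fix a label $\lambda_0$.

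\head{The requirement.}
Each $p\in\{1,2,3\}$ has inputs $\ev{start}_p^0$, $\ev{start}_p^1$ and
$\ev{stop}_p$. Her outputs are $\ev{done}_p$ and the reports
$\ev{rep}_p(v,\lambda)$, for all vertices $v$ and labels $\lambda$. Nobody
else has events. Given one report of each of the three, and $p<q$, let
$d_{pq}$ be the vertex of $p$ if her label beats that of $q$, and the
vertex of $q$ otherwise. The \emph{position} of the three reports is
$\{d_{12},d_{13},d_{23}\}$. The requirement $\Psi$ consists of the
following conditions, where $p,q\in\{1,2,3\}$.
\begin{enumerate}
\item \emph{Timeliness}, for $\{p\}$. Participant $p$ reports at most once,
and she reports if she stops.
\item \emph{Progress}, for $H\in\FF$. If distinct $p,q\in H$ both start and
neither stops, then $\ev{done}_p$ occurs.
\item \emph{Origin}, for $N$. If nobody other than $p$ starts, every report
of $p$ has vertex $u$.
\item \emph{Consistency}, for $N$. If each of the three reports exactly
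once, the position is a simplex. It is $\{w\}$ if some $\ev{done}_p$
occurs. For $b\in\{0,1\}$, it lies in $L_b$ if no $\ev{start}_p^{1-b}$
occurs.
\end{enumerate}

\begin{lemma}\label{lem:flp}
If $\Psi$ is passively realizable, then $L_0\simeq L_1$.
\end{lemma}

\begin{proof}
Fix a protocol that passively realizes $\Psi$. A \emph{configuration}
consists of all histories and channel contents. For $x\in\{0,1\}^3$, let
$C_x$ be the configuration after the three inputs $\ev{start}_p^{x_p}$. We
consider the configurations $C$ that are reachable from some $C_x$ by idle
steps and deliveries.

\smallskip\noindent\emph{Step 1. Positions.}
From $C$, give $\ev{stop}_p$ and run $\{p\}$. By timeliness, $p$ makes
exactly one report in this run, and it depends only on her history in $C$.
Let $\sigma(C)$ be the position of these three reports. They occur together
in one $N$-run: stop the three participants in turn, run each alone until
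she has reported, and then run $N$. So consistency applies to $\sigma(C)$.
In $C_x$, participant $p$ has the same history as if she alone had started.
By the origin condition, $\sigma(C_x)=\{u\}$.

A step changes at most one of the three reports, so it preserves one of the
vertices $d_{pq}$. Hence the positions along an execution form a chain.

\smallskip\noindent\emph{Step 2. Decisions.}
Lift this chain from $\{\tilde u\}$. A \emph{node} is a pair of a
configuration and a lifted position that is reached in this way. By
Lemma~\ref{lem:lift}(1), a node and a step determine the next node. Enabled
steps of different participants commute on configurations, and by
Lemma~\ref{lem:lift}(2) they commute on nodes.

A node is \emph{decided} if some $\ev{done}_p$ has occurred. Its lifted
position is then a single vertex above $w$, its \emph{decision}. All later
nodes have the same decision, because linked singletons are equal. The
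\emph{valence} of a node is the set of decisions that are reachable from
it. For every $p\in N$, a decided node can be reached from every node
without steps of $p$: choose $H\in\FF$ with $p\notin H$, run $H$, and apply
progress.

\smallskip\noindent\emph{Step 3. An initial node with two decisions.}
Assume that $\tilde w_0\ne\tilde w_1$. By consistency and
Lemma~\ref{lem:lift}(4), the valences at $C_{000}$ and $C_{111}$ are
$\{\tilde w_0\}$ and $\{\tilde w_1\}$. Let $x$ and $x'$ differ only at $p$.
Run some $H\in\FF$ with $p\notin H$ from both $C_x$ and $C_{x'}$ until a
decision is reached. All histories except that of $p$ agree in the two
executions, so the two chains are linked term by term. By
Lemma~\ref{lem:lift}(3), the decisions agree. Since neighboring initial
nodes share a decision, some initial node is \emph{multivalent}, meaning
that its valence has more than one element.

\smallskip\noindent\emph{Step 4. Postponing the decision.}
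The rest is the argument of~\cite{FLP85}. Let $X$ be multivalent, and let
$e$ be an idle step or a delivery that is enabled at $X$, with owner $p$.
It stays enabled until it is taken. We claim that $De$ is multivalent for
some node $D$ that is reachable from $X$ without $e$.

Suppose not. Every decision in the valence of $X$ is then the only decision
of some such $De$: cut an execution that reaches it after the first $e$, or
append $e$ if there is none. So there are such a $D$ and a step $e'\ne e$
for which $De$ and $De'e$ have different one-element valences. If $e'$ is
not a step of $p$, then $De'e=Dee'$ is reachable from $De$, a
contradiction. If it is, take a sequence $s$ without steps of $p$ such that
$Ds$ is decided. Then $Des=Dse$ and $De'es=Dse'e$ have the same decision,
again a contradiction.

Apply the claim repeatedly, cycling through all idle steps and all nonempty
channels. We obtain an $N$-run in which $1,2,3$ start, nobody stops, and no
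node is decided. This violates progress. Hence $\tilde w_0=\tilde w_1$.
\qed
\end{proof}

\head{A protocol from a homotopy.}
Now let $L_0\simeq L_1$. Take $\nu,\delta$ from Lemma~\ref{lem:nu} and an
integer $R\ge30$ with $5/R\le\delta$ and $2^{5-R/3}\le\delta$. Only $1,2,3$
take part. They store their inputs and messages, and act in idle steps.

After her first start input $\ev{start}_p^b$, participant $p$ creates the
\emph{term} $V_p(0)=(p,b)$. When her latest term is $V_p(r)$ with $r<R$,
and she holds a round-$r$ term $V_q(r)$ of some $q\ne p$, she creates
\[
V_p(r+1)=(V_p(r),V_q(r)).
\]
She sends each term that she creates to both others. From each sender she
keeps the first well-formed term of that sender for each round. After round
$R$ she outputs $\ev{done}_p$. A term \emph{contains} itself and all its
subterms. Each term determines a value and two labels.
\begin{itemize}
\item The \emph{value} of $(p,b)$ is $b$. The value of a pair of terms is
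the average of their values.
\item Round $0$ is a \emph{checkpoint} of $p$, with labels
$\mathit{cur}=\mathit{next}=\lambda_0$. A round $r>0$ is a checkpoint if
$V_p(r)$ contains a term of another participant that contains $V_p(c)$,
where $c$ is the previous checkpoint of $p$.
\item The labels change only at checkpoints. There, $\mathit{cur}$ takes
the old value of $\mathit{next}$. Then $\mathit{next}$ becomes the first
label, in a fixed order, that beats both labels of the latest term of each
other participant contained in $V_p(r)$. If one of them has no such term,
$\lambda_0$ is used for her.
\end{itemize}
Once $p$ is stopped, her only further action is to report. If her last term
has round $r$ and value $x$, she reports $\nu(x,r/R)$ with the label
$\mathit{cur}$. If she has no term, she reports $(u,\lambda_0)$.

\begin{lemma}[Recent labels win]\label{lem:label}
Consider an $N$-run in which all three report. Let $\rho_p$ be the last
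round of $p$, or $0$ if she has no term. If $\rho_p\ge\rho_q+5$, then the
label reported by $p$ beats the label reported by $q$.
\end{lemma}

\begin{proof}
Let $m$ be the third participant and let $\rho=\rho_q$. For $r\ge\rho+2$,
the terms $V_p(r)$ and $V_m(r)$, when they exist, are built from $V_p(r-1)$
and $V_m(r-1)$. So all $V_p(r)$ with $r\ge\rho+2$ contain the same terms of
$q$, and they contain all terms of $p$ and $m$ up to round $\rho+1$. Let
$\Lambda$ be the set of labels of the latest term of $q$ that they contain,
or $\{\lambda_0\}$ if there is none.

For $r\ge\rho+3$, the term $V_p(r)$ contains $V_m(r-1)$, which contains
$V_p(r-2)$. Hence $r-1$ or $r$ is a checkpoint of $p$. Taking $r=\rho+3$
and $r=\rho+5$ shows that her last two checkpoints are at least $\rho+2$.
Her reported label was chosen at the earlier of the two, so it beats all of
$\Lambda$.

It remains to show that the label reported by $q$ is in $\Lambda$. If $q$
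has no positive checkpoint, all her labels are $\lambda_0$. Otherwise let
$c'<c$ be her last two checkpoints. Some term of $p$ or $m$ of a round
below $c$ contains $V_q(c')$. So the term that defines $\Lambda$ exists and
has round at least $c'$. The label reported by $q$ is her $\mathit{next}$
in rounds $c',\dots,c-1$ and her $\mathit{cur}$ from round $c$ on. It is
therefore in $\Lambda$. \qed
\end{proof}

\begin{lemma}\label{lem:protocol}
If $L_0\simeq L_1$, the protocol above realizes $\Psi$.
\end{lemma}

\begin{proof}
Timeliness is immediate. Two honest participants who start and do not stop
supply each other with a term in every round, whatever the third one sends.
This gives progress. In an $N$-run where nobody else starts, $p$ does not
pass round $0$. This gives the origin condition.

For consistency, consider an $N$-run in which all three report. Let $I_r$
be the interval spanned by the values of the terms of round $r$. Then
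$I_{r+1}\subseteq I_r$. Any two terms of round $r+1$ have a common
component, since there are only three participants. Hence
$|I_r|\le2^{-r}$.

Let $M=\max_p\rho_p$. At least two participants have $\rho_p\ge M-1$, so
every pair contains one of them. By Lemma~\ref{lem:label}, each $d_{pq}$ is
taken from a participant whose last round is at least $M-5$. There are two
cases.
\begin{itemize}
\item \emph{Case 1. $M\le R/3$.} The position is $\{u\}$, which lies in
both paths, and no $\ev{done}_p$ occurs.
\item \emph{Case 2. $M>R/3$.} The selected reports come from terms with
rounds in $[M-5,M]$ and values in $I_{M-5}$. By the choice of $R$, the
position is $\nu(Z)$ for a set $Z$ of diameter at most $\delta$. So it is a
simplex. If no $\ev{start}_p^{1-b}$ occurs, all values are $b$, and it lies
in $L_b$. If some $\ev{done}_p$ occurs, then $M=R$, and the position is
$\{w\}$ because $(R-5)/R\ge2/3$. \qed
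\end{itemize}
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
Hypertrees are covered by Theorem~\ref{thm:dec}. Any other family has a
chordless cycle or fails the Helly property. In the first case we use
Lemma~\ref{lem:cycle}, and in the second case Lemmas~\ref{lem:flp}
and~\ref{lem:protocol}. From an instance of the path problem they yield an
unordered requirement that is realizable exactly when $L_0\simeq L_1$.
Lemmas~\ref{lem:req} and~\ref{lem:path} complete the proof. \qed
\end{proof}

Whenever we extracted a strategy or a homotopy from a protocol, we used
only passive runs. The protocols that we constructed tolerate arbitrary
messages. So the dichotomy is unchanged if deviators are restricted in the
messages they can produce, for example by unforgeable signatures, provided
that they can still follow the protocol.

\section{The Need for a TTP}

We now draw the consequences for the questions raised in the Introduction.

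\begin{corollary}\label{cor:three}
For each fixed number $n\ge3$ of participants, attack-free synthesis is
undecidable for unordered objectives. The same holds if we require only the
conditions of AGS and the absence of attacks by a single deviator. Neither
problem computably reduces to AGS.
\end{corollary}

\begin{proof}
A tree on at least three vertices has an inner vertex $p$, and
$N\setminus\{p\}$ is not connected. Apply Theorem~\ref{thm:main} and
Corollary~\ref{cor:dec}. \qed
\end{proof}

Objectives for a set of agents are \emph{achievable with a TTP} if, after
we add a participant with no events and a trivial objective, some protocol
admits no attack on any set that contains her. This property is decidable
by Corollary~\ref{cor:dec}. The next theorem shows that we cannot decide
whether she can be removed.

\begin{theorem}[The need for a TTP is undecidable]\label{thm:ttp}
No algorithm decides, given unordered objectives for three agents that are
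achievable with a TTP, whether the agents have an attack-free protocol on
their own.
\end{theorem}

\begin{proof}
Let $N=\{1,2,3\}$, let $\HH$ consist of all nonempty sets, and take the
objectives that Lemma~\ref{lem:req} builds from $\Psi$. The agents have an
attack-free protocol exactly when $L_0\simeq L_1$. By the proof of
Lemma~\ref{lem:req}, it suffices to show that an honest TTP can always
enforce $\Psi$.

Each agent notifies the TTP when she starts and when she stops. The TTP
\emph{commits} as soon as she has start notices from two agents from whom
she has no stop notice. She then tells every agent $p$ to output
$\ev{done}_p$. She answers the first stop notice of each agent with the
report to be made. This is $(u,\lambda_0)$ before the commitment and
$(w,\lambda_1)$ after it, where $\lambda_1$ beats $\lambda_0$.

Timeliness, progress and the origin condition are immediate. If the TTP
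never commits, the position is $\{u\}$ and no $\ev{done}_p$ occurs. If she
commits, at least two of the three reports are $(w,\lambda_1)$, so the
position is $\{w\}$. Both positions lie in $L_0$ and in $L_1$. \qed
\end{proof}

Call a protocol \emph{$B$-bounded} if each participant has at most $B$
states, uses an alphabet of at most $B$ messages, ignores all other
messages, and never sends more than $B$ messages in a run.

\begin{corollary}\label{cor:bound}
There is no computable function $f$ such that every instance $I$ of
attack-free synthesis for three participants that has a $B$-bounded
solution for some $B$ has an $f(I)$-bounded one.
\end{corollary}

\begin{proof}
Up to renaming, there are finitely many $B$-bounded protocols. The $H$-runs
of each are the fair paths of a finite graph, since a message of a deviator
can be generated when it is delivered. So each can be checked for attacks.
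The protocol of Lemma~\ref{lem:protocol} is bounded, and hence $f$ would
let us decide the path problem. \qed
\end{proof}

\section{Conclusion}

For deterministic protocols with resilient channels and one-shot
objectives, we have classified all families of honest sets between AGS and
attack-freeness: synthesis is decidable exactly for the hypertrees. A TTP
who never deviates therefore has a second role besides making fair exchange
possible, as she also makes the search for a protocol decidable.

Three questions remain. Our decision procedure is not elementary in the
number of participants, and we have not determined the true complexity.
Lemma~\ref{lem:flp} relies on determinism, so the boundary may differ for
randomized protocols. Finally, our positive result allows an online TTP.
Asking two agents to succeed while the TTP is silent adds the third side of
a triangle of honest sets, and it is open which restrictions on the
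objectives make such optimistic synthesis decidable.

\section{Appendix}

We prove Lemma~\ref{lem:game}. The method is the leaf elimination
of~\cite{GGMW13,MW14}. We give the argument in full because we need
strategies with unrestricted memory and a winning condition that is not a
conjunction of local ones. We use the theorem of B\"uchi and
Landweber~\cite{BL69}: in a two-player game on a finite graph with an
$\omega$-regular winning condition, the winner and a finite-memory winning
strategy are computable.

\begin{proof}[of Lemma~\ref{lem:game}]
We use induction on the number of processes. A tree game with one process
is a game on a finite graph, in which the opponent either picks an enabled
action or decides to skip forever. So~\cite{BL69} applies. Otherwise let
$\ell$ be a leaf of the game $G$, with neighbor $v$. We construct an
equivalent game $G'$ without $\ell$.

\head{Promises.}
A \emph{local strategy} from a state $s$ of $\ell$ is a strategy for the
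plays that start in $s$ and use only skips and actions of $\ell$ alone. Its
\emph{type} is a pair $(X,Z)$. The set $Z$ consists of the outcomes of
these plays. The set $X$ consists of the pairs $(s',U)$ such that some
finite prefix of such a play ends in $s'$ and contains exactly the set $U$
of states and actions.

A \emph{promise} is a triple $\pi=(s,X,Z)$ such that $(X,Z)$ contains,
componentwise, the type of some local strategy from $s$. There are finitely
many triples. Whether a triple is a promise is an $\omega$-regular game on
a finite graph. So we can compute all promises, each with a finite-memory
witness.

\head{The game $G'$.}
A state of $v$ is now a pair of an old state and a promise. An action of
$v$ that does not involve $\ell$ gets one copy for each promise, and leaves
the promise unchanged. Let $a$ be a joint action of $v$ and $\ell$, with
source states $t$ and $s'$. It is replaced by actions $(a,\pi,U)$ of $v$
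alone, one for each promise $\pi=(s,X,Z)$ and each $U$ with $(s',U)\in X$.
The source of this action is $(t,\pi)$. Its menu pairs each state in the
old menu of $v$ with each promise whose first component is in the old menu
of $\ell$. The initial menu of $v$ is formed in the same way.

Given the outcome of a play of $G'$, let $\Omega$ be obtained by forgetting
all promises and all sets $U$. We define when this outcome wins.
\begin{itemize}
\item \emph{Case 1. It contains actions $(a,\pi,U)$.} Let $U^*$ be the
union of their sets $U$. The outcome wins if $\Omega\cup U^*\in\WW$.
\item \emph{Case 2. It contains no such action.} Then the promise is
eventually constant, say $(s,X,Z)$. The outcome wins if
$\Omega\cup z\in\WW$ for all $z\in Z$.
\end{itemize}

\head{From $G'$ to $G$.}
Given a winning strategy of $G'$, let $\ell$ follow the witness of the
current promise and store the set $U$ seen since the last joint action. The
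other processes play as in $G'$. At a joint action $a$, both $v$ and $\ell$
know the action $(a,\pi,U)$, and hence the next promise. Replacing the
local actions of $\ell$ by skips turns a play of this strategy into a play
of the given strategy of $G'$. The outcome in $G$ is $\Omega\cup U^*$ in
Case~1, and $\Omega\cup z$ for some $z\in Z$ in Case~2. So the strategy
wins. The construction is effective and preserves finite memory.

\head{From $G$ to $G'$.}
Given a winning strategy of $G$, we translate views of $G'$ into views of
$G$ by induction, and let every process play as in $G$. At the start and
after each joint action, $v$ knows the view of $\ell$. She therefore knows
the local strategy that $\ell$ follows next, and she promises its starting
state and its exact type. When $(a,\pi,U)$ occurs, she selects, by a fixed
rule, a finite local play of that strategy that has the set $U$ and ends in
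the source state of $a$. She proceeds as if this local play had taken place
just before $a$.

This turns every play of the new strategy into a play of the given strategy
of $G$. In Case~1 the outcome of that play is $\Omega\cup U^*$. In Case~2
take any $z\in Z$. Since the promise is an exact type, some local play has
outcome $z$, and we can interleave it after the last joint action, or from
the start if there is none. The result is a play of the given strategy with
outcome $\Omega\cup z$. In both cases these outcomes are in $\WW$, so the
new strategy wins $G'$. \qed
\end{proof}

\end{document}
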